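# A Short Proof of the Greedy Guarantees for Active Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active sequential hypothesis testing* (ASHT), noisy actions are performed one at a time until the true hypothesis, one of $n$ candidates, can be named with error probability at most $\delta$. Gan, Jia and Li gave approximation algorithms for the partially and fully adaptive versions of this problem. We give short, self-contained proofs of both guarantees, for every prior and every $\delta\in(0,1/2)$. For $\delta\le 1/4$, the partially adaptive algorithm orders the actions greedily by one potential and stops with a likelihood ratio test. Its analysis consists of Markov's inequality, Jensen's inequality and a telescoping sum. It also yields the better ratio $O(\log n)$, with no dependence on $\delta$ or on the separation between hypotheses.

## 1 Introduction

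Suppose that one of $n$ hypotheses is true, and that we can learn about it only through unit-cost actions with random outcomes. We must name it with confidence $1-\delta$, using few actions on average. A *partially adaptive* algorithm commits to an order of actions and chooses only when to stop. A *fully adaptive* algorithm also chooses each action in light of the earlier outcomes.

Gan, Jia and Li [7] proved approximation guarantees for both versions. The partially adaptive guarantee is their first and most technical theorem. Its proof passes through a deterministic covering problem, and most of the work lies in translating between cover times and random stopping times.

The proof below needs no such translation. We bound the probability that a likelihood ratio test is still running by an explicit sum of products, and *run the greedy algorithm on that bound*. Table 1 compares the two arguments. The lemma that analyzes this greedy algorithm also gives the fully adaptive guarantee. No approximation theorem is used as a black box.

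| Task | Proof in [7] | This proof |
|---|---|---|
| Ordering actions | Copies of actions, truncated KL coverage, the ranking theorem of [9] | One potential, analyzed from scratch |
| Bounding the error | Boosting, timestamps, subgaussian norms of log-likelihood ratios | One change of measure |
| Bounding the optimum | A likelihood inequality, Wald's identity, a linear program and its basic solutions | Markov and Jensen |
| Ratio | $O\big(s^{-1}(1+\log_{1/\delta}n)\log(s^{-1}n\log\delta^{-1})\big)$ | $O(\log n)$ |

*Table 1: The partially adaptive guarantee for $\delta\le1/4$. The separation $s$ is defined in Section 2.*

**Related Work.** The argument draws on three lines of research.

(a) **Sequential Testing.** ASHT goes back to Chernoff [6]. Our stopping rule and its error bound are those of Wald [13] and Armitage [2]. The closest work is [7], from which we take the model, the two theorems, and the idea of boosting in Observation 1. A journal version has appeared [8]; our comparisons are with the text of [7] only.

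(b) **Sample Complexity.** We measure information by the coefficient $\int p^{1-\gamma}q^\gamma$ of Chernoff [5]. Pensia, Jog and Loh [10] showed that an exponent $\gamma$ of order $1/\log\delta^{-1}$ characterizes fixed-sample binary testing when one error is $\delta$ and the other is constant. We borrow this choice and prove the one inequality we need.

(c) **Greedy Ranking and Decision Trees.** Lemma 2 is a smooth variant of the greedy ranking analysis of Azar and Gamzu [3] and Im, Nagarajan and van der Zwaan [9]. Optimizing a tail bound one step at a time is in the spirit of pessimistic estimators [11]. Lemma 1 is a discrete form of the closing calculation of Zhuo and Nagarajan [14], who follow [1]. Section 5 uses the greedy rule of [14] and adapts its heavy-path argument to a benchmark that sees noise and may err. Another simple treatment of noiseless decision trees is [12].

## 2 Model

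Let $H$ be a set of $n\ge2$ hypotheses with prior $\pi$, and let $A$ be a finite set of actions, each of which may be repeated. Under hypothesis $h$, action $a$ yields an independent outcome with law $D_{\mu(h,a)}$ and density $p_{h,a}$. As in [7], the family $D_\theta$ is $\mathrm{Ber}(\theta)$ or $N(\theta,1)$.

**Assumption 1.** There are constants $C_1,C_2>0$ with $C_1\mathrm{KL}(D_\theta,D_{\theta'})\le(\theta-\theta')^2\le C_2\mathrm{KL}(D_\theta,D_{\theta'})$ for all parameters $\theta,\theta'$.

**Assumption 2.** Any two hypotheses $g\ne h$ have $\mu(g,a)\ne\mu(h,a)$ for some $a$.

The instance is **$s$-separated** if every nonzero $\mathrm{KL}(D_{\mu(g,a)},D_{\mu(h,a)})$ is at least $s$. We take $s\le1$. Some such normalization is implicit in [7], since the ratios there would fall below 1 for large $s$.

An algorithm performs $T\ge1$ actions and returns a hypothesis. Its decisions depend on past outcomes and possibly on private coins. It is **fully adaptive** in general, and **partially adaptive** if its actions follow a fixed sequence $\sigma_1,\sigma_2,\dots$. It has **$\delta$-PAC-error** if, under every $h$, it returns a wrong hypothesis with probability at most $\delta$. Its cost is $\sum_h\pi(h)\mathbb E_hT$. Polynomial time means polynomially many real operations in $n$, $|A|$, $s^{-1}$ and $\delta^{-1}$.

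Let $r=\lceil 8(C_1s)^{-1}\ln(2n^2/\delta)\rceil$. To **read** an action $a$ is to perform it $r$ times and round the mean outcome to the nearest value of $\mu(\cdot,a)$.

**Observation 1.** Under $h$, a reading of $a$ differs from $\mu(h,a)$ with probability at most $\delta/n^2$.

*Proof.* Distinct values of $\mu(\cdot,a)$ are at least $\sqrt{C_1s}$ apart. In both families, the mean of $r$ outcomes deviates by $u$ or more with probability at most $2e^{-ru^2/2}$ [4, Chapter 2]. Take $u=\sqrt{C_1s}/2$. ∎

## 3 Approximation Guarantees

Write $\mathrm{OPT}^{\mathrm{PA}}_\delta$ and $\mathrm{OPT}^{\mathrm{FA}}_\delta$ for the optimal costs in the two classes, subject to $\delta$-PAC-error. The following are Theorems 1 and 2 of [7].

**Theorem 1.** For every $s$-separated instance and $\delta\in(0,1/2)$, some polynomial-time partially adaptive algorithm has $\delta$-PAC-error and cost
$$O\big(s^{-1}(1+\log_{1/\delta}n)\log(s^{-1}n\log\delta^{-1})\big)\,\mathrm{OPT}^{\mathrm{PA}}_\delta .$$

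**Theorem 2.** For every $s$-separated instance and $\delta\in(0,1/2)$, some polynomial-time fully adaptive algorithm has $\delta$-PAC-error and cost
$$O\big(s^{-1}\log(n/\delta)\log n\big)\,\mathrm{OPT}^{\mathrm{FA}}_\delta .$$

Note that $\ln(s^{-1}n\ln\delta^{-1})\ge\ln(n\ln2)=\Omega(\log n)$. The factor in Theorem 1 is therefore always $\Omega(\log n)$, and it is $\Omega(s^{-1}\log^2n)$ when $\delta>1/4$. The proofs are arranged as follows.

1. Section 4 proves Theorem 1 for $\delta\le1/4$, with ratio $O(\log n)$. This is the range treated by the proof in [7] (see Proposition 1 there).
2. Appendix A covers the remaining range $1/4<\delta<1/2$, with ratio $O(s^{-1}\log^2n)$ uniformly in $\delta$.
3. Section 5 proves Theorem 2.

In each proof, the **benchmark** is an arbitrary finite-cost algorithm of the relevant class with $\delta$-PAC-error. We write $T^*$ for its stopping time and, if it is partially adaptive, $\sigma^*$ for its sequence. Terms with $\pi(h)=0$ are omitted from all weighted sums, so every $\mathbb E_hT^*$ that appears in one is finite. The error bounds hold under every hypothesis.

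## 4 Partially Adaptive Algorithm

We derive Theorem 1 from the following statement, which needs neither Assumption 1 nor separation.

**Proposition 1.** Let $\delta\le1/4$ and let the densities $p_{h,a}$ be arbitrary. Then Algorithm 1 below errs with probability at most $(1-1/n)\delta$ under every hypothesis, and its cost is $O(\log n)\,\mathrm{OPT}^{\mathrm{PA}}_\delta$.

### Background: Greedy Ranking

We begin with a summation lemma that serves both theorems.

**Lemma 1.** Let $L,c>0$, and let $w_j,m_j\ge0$ for $j$ in a finite set. Suppose that nonnegative sequences $\Phi_t,R_t$ satisfy $\Phi_t\le LR_t$ and
$$x(\Phi_t-\Phi_{t+1})\ \ge\ c\Big(R_t-\sum_{j:\,m_j>x}w_j\Big)\tag{1}$$
for all integers $t\ge0$ and reals $x>0$. Then $\sum_{t\ge0}R_t\le(4L/c)\sum_jw_jm_j$.

*Proof.* Take $x=c(t+1)/(2L)$ in (1) and sum over $0\le t\le N$. Each $w_j$ occurs at most $2Lm_j/c$ times, and
$$\sum_{t\le N}(t+1)(\Phi_t-\Phi_{t+1})\le\sum_{t\le N}\Phi_t\le L\sum_{t\le N}R_t .$$
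Hence $\sum_{t\le N}R_t\le\frac12\sum_{t\le N}R_t+\frac{2L}c\sum_jw_jm_j$. Rearrange and let $N\to\infty$. ∎

A *ranking instance* has a scale $K>0$ and finitely many jobs. Job $j$ has a weight $w_j\ge0$, a finite set $G_j$, and factors $\rho_a(j,g)\in[0,1]$ for $a\in A$ and $g\in G_j$. Along a sequence $\sigma$, define the residuals and the potential
$$v_j(t)=K\sum_{g\in G_j}\prod_{i\le t}\rho_{\sigma_i}(j,g),\qquad \Phi_t=\sum_jw_j\ln\big(1+v_j(t)\big).$$
The **greedy sequence** chooses each $\sigma_{t+1}\in A$ to minimize $\Phi_{t+1}$.

**Lemma 2.** Suppose that a sequence $\sigma^*$ and numbers $m_j\ge0$, $c>0$ satisfy $\prod_{i\le m_j}\rho_{\sigma^*_i}(j,g)\le1-c$ for all $j$ and $g\in G_j$. Let $L=1+\max_j\ln(1+v_j(0))$. Then the greedy sequence satisfies
$$\sum_jw_j\sum_{t\ge0}\min\{1,v_j(t)\}\le\frac{8L}c\sum_jw_jm_j .$$

*Proof.* Fix $t$, abbreviate $v_j=v_j(t)$, and put $R_t=\sum_jw_jv_j/(1+v_j)$. Since $\ln(1+v_j)\le v_j$, we have $(1+v_j)\ln(1+v_j)\le Lv_j$. Thus $\Phi_t\le LR_t$.

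Appending an action $a$ would lower $v_j$ by
$$u_j(a)=K\sum_{g\in G_j}\big(1-\rho_a(j,g)\big)\prod_{i\le t}\rho_{\sigma_i}(j,g),$$
and so would lower $\ln(1+v_j)$ by at least $u_j(a)/(1+v_j)$. Numbers $\rho_i\in[0,1]$ satisfy $\sum_i(1-\rho_i)\ge1-\prod_i\rho_i$. Hence $\sum_{i\le x}u_j(\sigma^*_i)\ge cv_j$ whenever $m_j\le x$.

The greedy action is at least as good as each $\sigma_i^*$ with $i\le x$, so
$$x(\Phi_t-\Phi_{t+1})\ge\sum_{i\le x}\sum_j\frac{w_ju_j(\sigma_i^*)}{1+v_j}\ge c\sum_{j:\,m_j\le x}\frac{w_jv_j}{1+v_j}.$$
This implies (1). Apply Lemma 1 and use $\min\{1,v\}\le2v/(1+v)$. ∎

### Challenge

We need a residual that bounds the probability that our test is still running, that starts at $\mathrm{poly}(n)$, and that the benchmark must shrink by a constant factor. The $\gamma$-th moment of the likelihood ratio provides all three properties when $\delta^\gamma=1/2$. Accordingly, set
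$$\gamma=\frac1{\log_2(1/\delta)}\le\frac12,\qquad \rho_a(h,g)=\int p_{h,a}^{1-\gamma}\,p_{g,a}^{\gamma}\in[0,1].$$
For any fixed sequence $\sigma$, let $\ell_t(h)$ be the likelihood under $h$ of the first $t$ outcomes. By independence,
$$\mathbb E_h\Big[\big(\ell_t(g)/\ell_t(h)\big)^\gamma\Big]=\prod_{i\le t}\rho_{\sigma_i}(h,g).\tag{2}$$

### Rank and Test Algorithm

> **Algorithm 1**
>
> 1. **Rank.** Form one job per hypothesis $h$, with weight $\pi(h)$, set $G_h=H\setminus\{h\}$ and the factors above. Take $K=(n/\delta)^\gamma$, and let $\sigma$ be the greedy sequence.
> 2. **Test.** Perform $\sigma_1,\sigma_2,\dots$. Stop and return $h$ as soon as $\ell_t(g)\le(\delta/n)\,\ell_t(h)$ for all $g\ne h$.

### Proof of Proposition 1

**(A) The test rarely errs.** Let $g\ne h$. On the event that $g$ is returned at time $t$, we have $\ell_t(h)\le(\delta/n)\ell_t(g)$. Integrating over this event and summing over $t$ gives
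$$\mathbb P_h(\text{return }g)\le(\delta/n)\,\mathbb P_g(\text{return }g)\le\delta/n.$$
Now sum over the $n-1$ choices of $g$.

**(B) The residual bounds our stopping time.** If $T>t$, then $\ell_t(g)/\ell_t(h)>\delta/n$ for some $g\ne h$. A union bound, Markov's inequality and (2) give $\mathbb P_h(T>t)\le v_h(t)$. Therefore
$$\mathbb E_hT\le\sum_{t\ge0}\min\{1,v_h(t)\}.$$

**(C) The benchmark shrinks every product.** Let $m_h=4\,\mathbb E_hT^*$ and fix $g\ne h$. Let $F$ be the event that the benchmark returns $h$ by time $m_h$. Then $\mathbb P_g(F)\le\delta$, while Markov's inequality gives $\mathbb P_h(F)\ge1-\frac14-\delta\ge\frac12$.

Observe $\sigma^*$ for $m=\lfloor m_h\rfloor$ steps, even if the benchmark stops earlier, and let $Z=\ell_m(g)/\ell_m(h)$. By change of measure,
$$\mathbb E_hZ\le1,\qquad\mathbb E_h[Z\mid F]\le\frac{\mathbb P_g(F)}{\mathbb P_h(F)}\le2\delta\le\sqrt\delta .$$
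Put $Y=Z^\gamma$. Since $2\gamma\le1$, Jensen's inequality gives $\mathbb E_hY^2\le1$ and $\mathbb E_h[Y\mid F]\le\delta^{\gamma/2}=2^{-1/2}$. Hence
$$2(1-\mathbb E_hY)\ \ge\ \mathbb E_h(1-Y)^2\ \ge\ \mathbb P_h(F)\big(1-\mathbb E_h[Y\mid F]\big)^2\ \ge\ \tfrac12\big(1-2^{-1/2}\big)^2\ >\ \tfrac1{25}.$$
By (2), this says that $\prod_{i\le m_h}\rho_{\sigma_i^*}(h,g)\le1-\frac1{50}$.

To conclude, note that $K=2n^\gamma\le2n$, so $L\le1+\ln(2n^2)$. By (C), Lemma 2 applies with $c=1/50$. Together with (B), it gives
$$\sum_h\pi(h)\,\mathbb E_hT\le1600\big(1+\ln(2n^2)\big)\sum_h\pi(h)\,\mathbb E_hT^*.\qquad∎$$

### Proof of Theorem 1 for $\delta\le1/4$

It remains only to cap the running time. By Assumption 2, we can find at most $n-1$ actions that distinguish all pairs: repeatedly add an action that splits a class of hypotheses not yet distinguished. If Algorithm 1 has not stopped after $nr$ steps, read these actions and return the matching hypothesis, or any hypothesis if none matches.

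This at most doubles the number of actions on every run. By Observation 1 it adds at most $\delta/n$ to the error, for a total of at most $\delta$. The sequence is still fixed in advance and has length at most $2nr$. The factors $\rho_a$ have closed forms in both families, and each greedy step takes $O(|A|n^2)$ operations. ∎

## 5 Fully Adaptive Algorithm

### The Algorithm

For $h\in S\subseteq H$, let $e_S(h,a)$ be the fraction of $g\in S$ with $\mu(g,a)\ne\mu(h,a)$. Define
$$\mathrm{Score}(S)=\max_{a\in A}\sum_{h\in S}\pi(h)\,e_S(h,a).$$
Say that $a$ *splits* $S$ if $\mu(\cdot,a)$ is not constant on $S$. Other actions score zero, so for $|S|\ge2$ some splitting action attains the maximum.

> **Algorithm 2**
>
> 1. Set $S=H$.
> 2. While $|S|\ge2$, read a splitting action that attains $\mathrm{Score}(S)$, and delete from $S$ the hypotheses that disagree with the reading.
> 3. Return the remaining hypothesis, or any hypothesis if none remains.

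### Analysis

There are at most $n-1$ readings, so all are correct except with probability at most $\delta/n$. This bounds both the error and the running time.

Let $\tau_h\ge1$ be the number of readings under $h$ when all are correct. Then $\mathbb E_hT\le r(\tau_h+\delta)\le2r\tau_h$. Since $r=O(s^{-1}\log(n/\delta))$, it suffices to show that $\sum_h\pi(h)\tau_h$ is $O(\log n)$ times the benchmark's cost. Put $m_h=16\,\mathbb E_hT^*$.

**Lemma 3.** If $|S|\ge2$ and $x>0$, then $x\,\mathrm{Score}(S)\ge\frac1{24}\,\pi\{h\in S:m_h\le x\}$.

*Proof.* If $|S|=2$, then $\mathrm{Score}(S)=\pi(S)/2$, and the right side vanishes unless $x\ge16$. So let $|S|\ge3$.

Let $\theta_a$ be a most frequent value of $\mu(\cdot,a)$ on $S$. Simulate the benchmark for at most $\lfloor x\rfloor$ actions, answering each action $a$ with a sample from $D_{\theta_a}$. In this simulation, let

- $q$ be the probability that it returns an answer;
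- $q_g$ be the probability that it returns $g$;
- $b_g$ be the probability that it selects some $a$ with $\mu(g,a)\ne\theta_a$.

Until such an action is selected, the simulation can be coupled to agree with a true run under $g$. The two truncated runs are therefore within total variation distance $b_g$.

Fix $h\in S$ with $m_h\le x$. Markov's inequality and the error guarantee give
$$q\ge\tfrac{15}{16}-b_h,\qquad q-q_g\le\tfrac12+b_g\quad(g\in S).$$
Let $\bar b$ be the unweighted average of $b_g$ over $S$. Averaging the second inequality gives $\frac23q\le\frac12+\bar b$. With the first, this yields $b_h+\bar b\ge\frac18$.

By the choice of $\theta_a$, the number $e_S(h,a)$ is at least the fraction of $g\in S$ with $\mu(g,a)\ne\theta_a$. It is also at least $\frac12$ if $\mu(h,a)\ne\theta_a$. So the simulated actions $a_i$ satisfy
$$\mathbb E\sum_ie_S(h,a_i)\ge\max\{\bar b,\ b_h/2\}\ge\tfrac1{24}.$$
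Multiply by $\pi(h)$ and sum over these $h$. Each of the at most $x$ actions contributes at most $\mathrm{Score}(S)$. ∎

*Proof of Theorem 2.* Let $S_h(t)$ be the set remaining under $h$ after $t$ correct readings, kept fixed once it is a singleton. For each $t$, the distinct sets $S_h(t)$ partition $H$. Put
$$\Phi_t=\sum_h\pi(h)\ln|S_h(t)|,\qquad R_t=\pi\{h:|S_h(t)|\ge2\}.$$
Then $\Phi_t\le R_t\ln n$. Since $-\ln(1-y)\ge y$, the drop $\Phi_t-\Phi_{t+1}$ is at least the sum of $\mathrm{Score}(S)$ over the non-singleton parts $S$. Summing Lemma 3 over these parts gives (1) with $w_h=\pi(h)$ and $c=1/24$. By Lemma 1,
$$\sum_h\pi(h)\tau_h=\sum_{t\ge0}R_t\le1536\ln n\sum_h\pi(h)\,\mathbb E_hT^*.\qquad∎$$

## 6 Conclusions

Both PAC guarantees of [7] follow from one summation lemma applied to a logarithmic potential. In the partially adaptive case with $\delta\le1/4$, working directly with a tail bound for the stopping time shortens the proof and removes $s$ and $\delta$ from the ratio. Our fully adaptive algorithm still repeats actions, so its ratio retains the factor $s^{-1}\log(n/\delta)$. We have not considered the total-error extension in [7].

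## Appendix A: Proof of Theorem 1 for $1/4<\delta<1/2$

When $\delta$ is close to $1/2$, the benchmark can usually afford to guess between the last two candidates. To keep our constant uniform, we do the same. Put $\varepsilon=1-2\delta\in(0,1/2)$.

Along a sequence, call $g\ne h$ a *rival* of $h$ at time $t$ if $\mu(g,\cdot)$ and $\mu(h,\cdot)$ agree on the first $t$ actions. For $k\in\{1,2\}$, let $\tau_{h,k}$ be the first $t\ge0$ at which $h$ has fewer than $k$ rivals. Write $\tau^*_{h,k}$ for this time along $\sigma^*$.

**Lower Bound.** If $t<\tau^*_{h,k}$, then $h$ and $k$ of its rivals induce the same law on the first $t$ outcomes. One of these $k+1$ hypotheses is returned by time $t$ with probability at most $\mathbb P_h(T^*\le t)/(k+1)$. The error guarantee under that hypothesis gives $\frac k{k+1}\mathbb P_h(T^*\le t)\le\delta$. So $\mathbb P_h(T^*>t)$ is at least $\varepsilon$ for $k=1$, and at least $1/4$ for $k=2$. Summing over $t$ in each case,
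$$\varepsilon\tau^*_{h,1}+\tau^*_{h,2}\le5\,\mathbb E_hT^*.$$

**Ranking.** Form jobs $(h,1)$ and $(h,2)$, with weights $\varepsilon\pi(h)$ and $\pi(h)$, and take $K=1$. Let $G_{(h,k)}$ consist of the $k$-subsets of $H\setminus\{h\}$. A subset has factor 1 for action $a$ if all its members agree with $h$ on $a$, and factor 0 otherwise.

Then $\min\{1,v_{(h,k)}(t)\}$ is the indicator of $t<\tau_{h,k}$. Apply Lemma 2 with $c=1$ and $m_{(h,k)}=\tau^*_{h,k}$. The greedy sequence $\sigma$ satisfies
$$\sum_h\pi(h)(\varepsilon\tau_{h,1}+\tau_{h,2})\le O(\log n)\sum_h\pi(h)\,\mathbb E_hT^*.\tag{3}$$
An action that separates no pair of rivals leaves the potential unchanged, so we may break ties in favor of actions that do separate a pair. Then all hypotheses are distinguished within $n-1$ steps, and we end $\sigma$ there.

**Testing.** Let $p=\varepsilon+1/n\le1$. Choose $k=1$ with probability $p$, and $k=2$ otherwise. Read $\sigma_1,\sigma_2,\dots$, and stop after the first reading that leaves at most $k$ hypotheses consistent with all readings so far. Return a uniformly random one of them, or any hypothesis if none is left. This algorithm is partially adaptive and runs in polynomial time.

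Some reading is wrong with probability at most $\delta/n\le1/(2n)$. Otherwise, an error requires $k=2$ and a wrong fair guess. The error is therefore at most
$$\frac1{2n}+\frac{1-p}2=\delta .$$
Since $\tau_{h,1}\le n$, the expected number of readings under $h$ is at most
$$p\,\tau_{h,1}+(\tau_{h,2}+1)+n\cdot\frac\delta n\le\varepsilon\tau_{h,1}+\tau_{h,2}+3 .$$
Each reading costs $r=O(s^{-1}\log n)$. By (3) and $T^*\ge1$, the cost is $O(s^{-1}\log^2n)\,\mathrm{OPT}^{\mathrm{PA}}_\delta$. ∎

*Remark.* This is the only algorithm above that uses coins. They can be removed for Gaussians, and for Bernoulli parameters bounded away from 0 and 1 as in [7]. Round $p$ up to a multiple of $2^{-\lceil\log_2n\rceil}$, which adds at most one expected reading. Then obtain the $O(\log n)$ fair bits by von Neumann's method, comparing pairs among $O(\log n)$ preliminary samples of one action and discarding ties. Too few bits are obtained with probability at most $\delta/n^2$. This fits within the allowance $\delta/n$, since there are at most $n-1$ readings.
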